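# Optimal Pseudo-Features for Group Testing in Gradient Boosted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing speeds up split finding in gradient boosted trees by replacing a group of features with one pseudo-feature, their sum. Its guarantee covers only monotone effects, and the sum can be nearly blind to others. We ask how much of the gain of the best split the best possible pseudo-feature retains, and answer up to absolute constants. Suppose a bounded response depends on one of $m$ independent features, through a split of gain $\gamma$, and let $L=\log(2/\gamma)$. Over all nonlinear and randomized pooling rules, the optimal worst-case loss in gain is a factor $m\min\{m,\ L^2\log(2+m/L^2),\ L^3\}$. For monotone effects it is $m\min\{L,\log 2m\}$. Without a shared random seed, the loss is already $m^2$ for polynomially small $\gamma$. For large groups the optimum is attained by a sum of randomly transformed features. With this pseudo-feature, group testing for $s$ out of $d$ features returns the best split from $\tilde O(d/(s\gamma))$ samples, without assuming monotonicity, additivity or mutually independent features.

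## 1 Introduction

Much of the cost of training Gradient Boosted Decision Trees (GBDTs) lies in scanning the features for the best split. Han et al. (2020) proposed GT-GBM, which avoids this scan when only $s$ of the $d$ features matter. It adds up the features in a group, scores the resulting *pseudo-feature* with the usual split criterion, and uses the scores to run a binary search. For independent features and a monotone additive model, they showed that about $(d/s)^2\log\log(d/s)$ samples suffice.

The method depends on the choice of the sum. Trees are often used because effects are not monotone, and for such effects the sum can lose almost all of the signal. But a pseudo-feature could be any function of its group. How much of the gain of the best split can be retained by a pseudo-feature that is built without seeing the response?

In this paper we answer that question. Suppose $d$ independent features are pooled into $T$ pseudo-features, and let $m=d/T$. Suppose that $|Y|\le1$ and that the relevant feature has a split of gain at least $\gamma$. We show that the largest pooled gain that can be guaranteed is of order

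$$
\frac{\gamma}{m\,\min\{m,\ L^2\log(2+m/L^2),\ L^3\}},\qquad L=\log(2/\gamma),
$$

uniformly in $d$, $T$ and $\gamma$. We also determine the optimum for monotone effects. Comparing the two shows that dropping monotonicity costs at most a factor of order $L^2$. This requires a random seed: every fixed pseudo-feature loses a factor of order $m^2$ on some effect of polynomially small gain.

Our second contribution is algorithmic. For large groups the optimal pseudo-feature is still a sum, taken after a random transformation of each feature. It therefore fits into GT-GBM at the same cost per test. The resulting search needs a number of samples nearly linear in $d/s$. It assumes only that the response is bounded and independent of the vector of irrelevant features.

**Prior Work :** The closest result is Lemma B.1 of Han et al. (2020). For a fixed monotone effect and large $m$, it shows that the sum has gain at least $c/m$, where $c$ depends on the effect. Screening with decision stumps is analyzed by Kazemitabar et al. (2017), Klusowski and Tian (2021) and Banihashem et al. (2023), all of whom score every feature separately. Other work economizes on rows (Tiwari et al., 2022) or on memory (Ta and Vu, 2026). LightGBM bundles features that are rarely nonzero together (Ke et al., 2017). We know of no earlier bound on what arbitrary pseudo-features can retain, and no guarantee for a pooled split test on general non-monotone effects.

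Several of our tools come from elsewhere. Summing vectors to search for correlations appears in Valiant (2015), and random weights on dyadic intervals are standard in sketching (Gilbert et al., 2002). We pass from a covariance to a split gain by averaging over thresholds, as in Klusowski (2020). The factor $L^2$ is related to the logarithmic factorization norm of the prefix-sum matrix (see Matoušek et al., 2020). That theory concerns linear maps. Our converse has to handle arbitrary functions of the features, and a threshold chosen after seeing the response.

Section 2 sets up the problem. Section 3 gives the new pseudo-feature and its guarantees for group testing. Section 4 determines the limits of pooling, and Section 5 concludes. Full proofs are in the Appendix.

## 2 Problem Setup and GT-GBM

Throughout, $|Y|\le1$, $\gamma\in(0,1]$ and $L=\log(2/\gamma)$, where $\log$ has base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The *gain* of a real variable $W$ is the largest reduction in squared error from one split on it:

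$$
\Gamma(W)=\Gamma(W;Y)=\sup_t\frac{\operatorname{Cov}(Y,\mathbb 1\{W\le t\})^2}{\mathbb P(W\le t)\,\mathbb P(W>t)},
$$

with $0/0=0$. We write $\Gamma_n$ for the same quantity under the empirical law of $n$ rows.

GT-GBM draws random groups of about $d/s$ features. It halves each group repeatedly, keeping the half whose sum has the larger empirical gain.

To see what can go wrong, take $m$ independent standard Gaussian features. For any $k$, a dimension count gives a nonzero step function $f$, with $|f|\le 1$, that is orthogonal to all polynomials of degree below $k$. If $Y=f(X_1)$, then $\Gamma(X_1)$ is a positive constant. The sum $Z$ has correlation $m^{-1/2}$ with $X_1$, so the Hermite expansion of $f$ gives

$$
\Gamma(Z)\le\operatorname{Var}\mathbb E[Y\mid Z]\le m^{-k}.
$$

**Pooling Schemes :** To compare all possible pseudo-features, let $X_1,\dots,X_d$ be independent with known continuous laws. We may take them to be uniform on $[0,1]$. A *pooling scheme* consists of $T$ arbitrary measurable functions

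$$
Z_i=\Phi_i(X,\theta,\omega),\qquad i\in[T].
$$

The *seed* $\theta$ is drawn once and shared by all rows, while $\omega$ is drawn afresh for each row. They are independent of each other and of $(X,Y)$. Gains and covariances are computed with $\theta$ held fixed.

Let $\mathcal Y(\gamma)$ be the class of responses for which some $j$ satisfies $\Gamma(X_j)\ge\gamma$ and $(X_j,Y)$ is independent of the other features. This is the situation inside a group that isolates one relevant feature. Let $\mathcal Y_{\rm mon}(\gamma)$ be the subclass in which $\mathbb E[Y\mid X_j]$ is monotone.

A scheme *guarantees* gain $g$ on a class if, for every $Y$ in the class,

$$
\mathbb P_\theta\Big(\max_{i\in[T]}\Gamma(Z_i;Y)\ge g\Big)\ge \frac23 .
$$

The scheme may depend on $\gamma$, but not on $j$ or $Y$. We denote the suprema of the guarantees on the two classes by $g(d,T,\gamma)$ and $g_{\rm mon}(d,T,\gamma)$.

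## 3 Group Testing for Arbitrary Effects

In this section the features may be dependent and may have atoms.

### 3.1 Constructing the Pseudo-Feature

Let $U_j$ be the rank of $X_j$, with ties broken at random. That is,

$$
U_j=F_j(X_j-)+\xi_j\big(F_j(X_j)-F_j(X_j-)\big),
$$

where $F_j$ is the distribution function of $X_j$ and $\xi_j$ is an independent uniform variable.

Let $\ell=\lceil\log(16/\gamma)\rceil$, and let $\mathcal D$ be the set of dyadic subintervals of $[0,1)$ of lengths $2^{-1},\dots,2^{-\ell}$. Write $\bar u=\min(u,1-u)$. Fix a cutoff $p\in[\gamma/4,1/2]$, equal to $\gamma/4$ unless stated otherwise, and put $w(I)=\max\{p,\sup_{u\in I}\bar u\}$.

The *dyadic pseudo-feature* of a group $G$ is

$$
Z_G=\sum_{j\in G}\psi_j(X_j),\qquad
\psi_j(x)=\sum_{I\in\mathcal D}\frac{\theta_{j,I}}{\sqrt{w(I)}}\;\mathbb P(U_j\in I\mid X_j=x), \tag{1}
$$

where the $\theta_{j,I}$ are independent standard Gaussians. For a continuous feature, $\psi_j(x)$ adds one random weight for each of the $\ell$ intervals that contain the rank of $x$.

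**Theorem 3.1.** *Let $(X,Y)$ have any joint law with $|Y|\le 1$ and $\max_{j\in G}\Gamma(X_j)\ge\gamma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the seed,*

$$
\Gamma(Z_G)\gtrsim\frac{\delta^4\,\gamma}{|G|\,L^4}.
$$

The proof is in Appendix A.2. Since the law is arbitrary, the theorem applies to the empirical law of any dataset, with any bounded vector of residuals.

### 3.2 Binary Search and Its Guarantee

Computing (1) requires one sort per feature. After that, prefix sums give the pseudo-feature of any half in constant time per row, as in GT-GBM.

**Algorithm 1** (Split search with dyadic pseudo-features)

*Require:* $n$ rows, sparsity $s\le d$, gain level $\gamma$, and $\delta\in(0,1)$.

1. Initialize the candidate set $\mathcal C=\emptyset$.
2. Repeat the following $\lceil4es\ln(3s/\delta)\rceil$ times.
   - Put each feature in $G$ independently with probability $1/s$. Skip this repetition if $G=\emptyset$ or $|G|>4d/s$.
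   - With a fresh seed, compute (1) for the empirical law and gain level $\gamma/32$.
   - While $|G|>1$, cut $G$ into two halves by index, and keep the half $H$ with the larger $\Gamma_n(Z_H)$.
   - Add the surviving feature to $\mathcal C$.
3. Return the best split among the features in $\mathcal C$.

The algorithm performs $O(s\log(2s/\delta)\log(2d/s))$ group tests.

**Theorem 3.2.** *Suppose the rows are i.i.d., $|Y|\le1$, and $Y$ is independent of the vector $(X_j)_{j\notin S^*}$ for some set $S^*$ of size at most $s$. Suppose $\max_j\Gamma(X_j)\ge\gamma$. There is an absolute constant $C$ such that, if*

$$
n\ge C\,\frac{d}{s\gamma}\,L^4\log\frac{2nd}{\delta}, \tag{2}
$$

*then with probability at least $1-\delta$ the set $\mathcal C$ contains every $j$ with $\Gamma(X_j)\ge\gamma$, and Algorithm 1 returns a split of maximal empirical gain among all $d$ features.*

The proof is in Appendix A.3. When the effects are fixed, as in Han et al. (2020), $\gamma$ is a constant. Condition (2) then replaces their quadratic dependence on $d/s$ by a nearly linear one, for a much larger class of models.

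## 4 Theoretical Limits of Pooling

We can now state the main result.

**Theorem 4.1.** *For all $1\le T\le d$ and $\gamma\in(0,1]$, with $m=d/T$,*

$$
g(d,T,\gamma)\asymp\frac{\gamma}{m\min\{m,\ L^2\log(2+m/L^2),\ L^3\}},
\qquad
g_{\rm mon}(d,T,\gamma)\asymp\frac{\gamma}{m\min\{L,\ \log 2m\}}.
$$

*Both orders are attained by schemes that pool $T$ disjoint groups.*

In particular, overlapping groups improve the guarantee by at most a constant. Table 1 lists the three regimes.

| Group size | Optimal loss $\gamma/g$ | Attained by |
|---|---|---|
| $m\le 2L^2$ | $m^2$ | copying a random feature in each row |
| $2L^2<m<4L^2/\gamma$ | $mL^2\log(m/L^2)$ | mixing (1) with minima and maxima of blocks |
| $m\ge4L^2/\gamma$ | $mL^3$ | (1) alone |

*Table 1: Optimal loss in gain for arbitrary effects, up to absolute constants.*

**Proof Sketch.** A split is approximately a union of $\ell\asymp L$ dyadic intervals, so the squared covariance of $Y$ with (1) is typically at least of order $\gamma/L$. The variance of (1) is of order $mL\log(1/p)$. This handles splits at quantiles in $[p,1-p]$, with loss $mL^2\log(1/p)$. More extreme splits are detected by minima and maxima of blocks, with loss $m^2p$. Balancing the two losses gives the constructions (Appendix B).

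For the converse, we decompose the dependence of an event on each feature into a light part and a heavy part. Independence makes the light parts small in $L_2$, and prevents heavy parts from occurring often for two features at once. Chaining over the thresholds of the pseudo-features then bounds their gain on a random effect. For that effect we take a conjugate Dirichlet kernel, at a random location and a random scale of quantiles. Its best split has gain of order at least $L^2$, while its inner product with any fixed unit vector is $O(1)$ on average (Appendix C). ∎

The sum uses no seed. Our last result shows that no rule of that kind can match Theorem 4.1.

**Theorem 4.2.** *Let $T=1$, so that $m=d$, and let $\gamma\le m^{-66}$. The best guarantee on $\mathcal Y(\gamma)$ among schemes without a seed is of order $\gamma/m^2$.*

At $\gamma=m^{-66}$, a seed therefore reduces the loss from $m^2$ to $m\log^3 2m$. We have not optimized the exponent 66. The proof is in Appendix D.

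## 5 Conclusions

We determined, up to absolute constants, how much split gain can survive when independent features are pooled, for both monotone and arbitrary effects. For large groups, a random dyadic transformation followed by a sum is optimal. It extends group testing to non-monotone and non-additive models, with a sample size nearly linear in $d/s$.

Like the guarantee for GT-GBM, Theorem 3.2 concerns a single node, and it computes ranks on that node's rows. We do not analyze a whole boosting run, and we do not claim that pooling is faster than subsampling rows. For large groups of dependent features, the optimal loss lies between $mL^3$ and $mL^4$. Its exact order remains open.

# Appendix

## A Theoretical Analysis of the Dyadic Pseudo-Feature

### A.1 Notations and Setup

The rank $U$ of any real variable $W$ is uniform, and $\{W\le z\}=\{U\le F_W(z)\}$ almost surely. Hence $\Gamma(U)\ge\Gamma(W)$.

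For a uniform variable $U_j$, write $M_j(t)=\operatorname{Cov}(Y,\mathbb 1\{U_j\le t\})$. Since $|Y|\le1$, the function $M_j$ is 2-Lipschitz and $|M_j(t)|\le2t(1-t)$. So the supremum defining $\Gamma(U_j)$ is attained, and a split of gain at least $\gamma$ at $t$ satisfies

$$
\bar t\ge\gamma/4,\qquad M_j(t)^2\ge\gamma\bar t/2 . \tag{3}
$$

**Lemma A.1.** *Suppose $\mathbb EZ^2\le\sigma^2$ and $\mathbb EZ^4\le\kappa^2\sigma^4$ with $\kappa\ge1$, where the expectations include the seed. Then, with probability at least $1-\delta$ over the seed,*

$$
\Gamma(Z)\gtrsim\frac{\delta^2\operatorname{Cov}(Y,Z)^2}{\sigma^2\log 2\kappa}.
$$

*Proof.* For a fixed seed, $\operatorname{Cov}(Y,Z)=\int\operatorname{Cov}(Y,\mathbb 1\{Z>z\})\,dz$. Therefore $|\operatorname{Cov}(Y,Z)|\le N\sqrt{\Gamma(Z)}$, where

$$
N=\int\sqrt{\mathbb P(Z\le z\mid\theta)\,\mathbb P(Z>z\mid\theta)}\,dz .
$$

By Jensen's inequality, $\mathbb EN\le2\int_0^\infty\sqrt{\mathbb P(|Z|\ge z)}\,dz$. The part of this integral over $[0,\sigma]$ is at most $\sigma$. The part over $[\kappa\sigma,\infty)$ is at most $\int_{\kappa\sigma}^\infty\kappa\sigma^2z^{-2}dz=\sigma$. By Cauchy–Schwarz, the rest is at most

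$$
\Big(\int_0^\infty z\,\mathbb P(|Z|\ge z)\,dz\Big)^{1/2}\Big(\int_\sigma^{\kappa\sigma}\frac{dz}z\Big)^{1/2}\le\sigma\sqrt{\ln\kappa}.
$$

Markov's inequality for $N$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

By (3), the theorem is the case $p=\gamma/4$ of the following lemma.

**Lemma A.2.** *Let $|G|=m$, and suppose some $U_j$, $j\in G$, has a split of gain at least $\gamma$ at a point $t\in[p,1-p]$. With probability at least $1-\delta$,*

$$
\Gamma(Z_G)\gtrsim\frac{\delta^4\gamma}{mL^2\log^2(1/p)}.
$$

*If the features are independent and uniform and $mp\ge1$, then $\log^2(1/p)$ can be replaced by $\log(1/p)$.*

*Proof.* By symmetry assume $t\le1/2$. Round $t$ down to a multiple $t'$ of $2^{-\ell}$. This changes $M_j$ by at most $\gamma/8$, while (3) gives $|M_j(t)|\ge\gamma/\sqrt8$. Hence $M_j(t')^2\ge M_j(t)^2/4\ge\gamma t/8$.

The interval $[0,t')$ is a disjoint union of at most $\ell$ members of $\mathcal D$, each with $w(I)\le t$. By Cauchy–Schwarz,

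$$
\sum_{I\in\mathcal D}\frac{\operatorname{Cov}(Y,\mathbb 1\{U_j\in I\})^2}{w(I)}\ge\frac{M_j(t')^2}{\ell t}\ge\frac\gamma{8\ell}.
$$

As a function of the seed, $\operatorname{Cov}(Y,Z_G)$ is a centered Gaussian whose variance is at least the left side. So $\operatorname{Cov}(Y,Z_G)^2\gtrsim\delta^2\gamma/\ell$ with probability at least $1-\delta/2$.

It remains to bound the moments. Let

$$
v(u)=\sum_{I\ni u}\frac1{w(I)}\le\frac{\ell}{\max(\bar u,p)},\qquad \sigma^2=2m\ell\ln(e/p).
$$

Given $X$, the variable $Z_G$ is a centered Gaussian with variance at most $V=\sum_{j\in G}\mathbb E[v(U_j)\mid X_j]$. We have $\mathbb EV\le\sigma^2$ and $V\le m\ell/p$. Thus $\mathbb EZ_G^2\le\sigma^2$ and $\mathbb EZ_G^4\le3\mathbb EV^2\le(2/p)\sigma^4$.

If the features are independent and $mp\ge1$, then $\operatorname{Var}V\le(\ell/p)\sigma^2\le\sigma^4$, so $\mathbb EZ_G^4\le6\sigma^4$.

In each case, apply Lemma A.1 with $\delta/2$ and use $\ell\asymp L$. ∎

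### A.3 Proof of Theorem 3.2

We describe three events, each of probability at least $1-\delta/3$.

*Step 1: strong features remain strong in the sample.* Let $\Gamma(X_j)\ge\gamma$, which forces $j\in S^*$. Choose a split of $X_j$ with gain at least $\gamma/2$. Let $E$ be its less likely side and $\rho=\mathbb P(E)$. As in (3), $\rho\ge\gamma/8$ and $|\operatorname{Cov}(Y,\mathbb 1_E)|\ge\sqrt{\gamma\rho}/2$.

The variables $Y(\mathbb 1_E-\rho)$ and $\mathbb 1_E-\rho$ are bounded by 1 and have variance at most $\rho$. Let $\varepsilon=\sqrt{\gamma\rho}/8\le\rho$. By Bernstein's inequality, both empirical means are within $\varepsilon$ of their expectations, except with probability $4e^{-n\gamma/256}$.

On this event, the empirical covariance of $Y$ and $\mathbb 1_E$ is within $2\varepsilon$ of the true one, and $E$ has empirical probability at most $2\rho$. So $\Gamma_n(X_j)\ge\gamma/32$. By (2), this holds for all such $j$ with probability at least $1-\delta/3$.

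*Step 2: irrelevant halves have small gain.* Condition on the groups, the seeds and the columns outside $S^*$. The responses remain i.i.d. Every $X_j$ with $j\notin S^*$, and every $Z_H$ with $H\cap S^*=\emptyset$, is now a fixed column.

A fixed split has empirical gain $n^{-1}(\sum_i c_iY_i)^2$ for some coefficients with $\sum c_i=0$ and $\sum c_i^2=1$. By Hoeffding's inequality, this exceeds $x/n$ with probability at most $2e^{-x/2}$. Each column has at most $n$ splits, and each group has at most $2d$ possible halves over all depths of the search. By a union bound, with probability at least $1-\delta/3$ all these gains are at most

$$
C_1n^{-1}\log(2nd/\delta). \tag{4}
$$

*Step 3: relevant halves have large gain.* Condition on the data, and fix $j\in S^*$ with $\Gamma_n(X_j)\ge\gamma/32$. A repetition has $G\cap S^*=\{j\}$ with probability at least $1/(es)$. Given this, $\mathbb E|G|\le2d/s$, so $|G|\le4d/s$ with probability at least $1/2$.

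Let $H_1\supset H_2\supset\cdots$ be the successive halves of $G$ that contain $j$. They do not depend on the seed, and $|H_r|\le3\cdot2^{-r}|G|$. Apply Theorem 3.1 to the empirical law and the group $H_r$, with failure probability $\delta_r=2^{-r/4}/12$. Since $\sum_{r\ge1}\delta_r<1/2$, with probability at least $1/2$ we have, for every $r$,

$$
\Gamma_n(Z_{H_r})\gtrsim\frac{\delta_r^4\gamma}{|H_r|L^4}\gtrsim\frac{s\gamma}{dL^4}. \tag{5}
$$

Each repetition therefore isolates $j$ and satisfies (5) with probability at least $1/(4es)$. The repetitions are independent given the data. So with probability at least $1-\delta/3$, every such $j$ has a repetition of this kind.

*Conclusion.* For $C$ large, (2) makes (4) smaller than both $\gamma/32$ and the lower bound in (5). In the repetition from Step 3, the search then keeps $H_r$ at every step and ends at $j$. Hence $\mathcal C$ contains every $j\in S^*$ of empirical gain at least $\gamma/32$. By Steps 1 and 2, these include every feature with $\Gamma(X_j)\ge\gamma$ and every feature of maximal empirical gain. ∎

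## B Proof of Theorem 4.1: Constructions

Divide the features into $T$ groups of size at most $\lceil m\rceil$, and pad the groups with independent uniforms. Rounding $m$ up changes the claimed bounds by at most a constant. So it suffices to pool an integer number $m\ge2$ of features into one. The case $m=1$ is trivial.

**Lemma B.1 (mixing).** *Any real variables $W_1,\dots,W_J$ with known marginal laws can be pooled into one variable $Z$ such that, for every $Y$, with probability at least $1-\delta$,*

$$
\Gamma(Z)\ge\Big(\frac\delta{2J}\Big)^2\max_j\Gamma(W_j).
$$

*Proof.* Let $U_j$ be the rank of $W_j$, and draw seeds $\theta_j$ independently and uniformly from $[0,1]$. In each row set $Z=U_j$ with probability $\theta_j/J$. With the remaining probability, let $Z$ be a fresh uniform. Then $Z$ is uniform, and

$$
\operatorname{Cov}(Y,\mathbb 1\{Z\le t\})=J^{-1}\sum_j\theta_jM_j(t).
$$

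Fix the best pair $(j,t)$. Given the other seeds, the sum is uniform on an interval of length $|M_j(t)|$. Its absolute value is therefore at least $\delta|M_j(t)|/2$ with probability at least $1-\delta$. ∎

For the rest of this appendix, let $Y\in\mathcal Y(\gamma)$, let $X_j$ be its relevant feature, and let $t$ be a split of $X_j$ with gain at least $\gamma$. Let $p\in[1/m,1/2]$.

**Lemma B.2 (extreme splits).** *There is a pseudo-feature that, whenever $\bar t<p$, has gain $\gtrsim\gamma/(m^2p)$ with probability at least $5/6$.*

*Proof.* Let $h=\lfloor1/p\rfloor$, and cut the group into $\lceil m/h\rceil\le2m/h$ blocks of size at most $h$. Suppose $t<p$. Let $W$ be the minimum of the block containing $j$, and let $h'$ be the size of that block. By independence,

$$
|\operatorname{Cov}(Y,\mathbb 1\{W>t\})|=(1-t)^{h'-1}|M_j(t)|,\qquad \mathbb P(W\le t)\le ht.
$$

Since $1-t\ge4^{-t}$ on $[0,1/2]$, we get $\Gamma(W)\ge(1-t)^{2h}\gamma/h\ge\gamma/(16h)$. If $t>1-p$, the same holds for the maximum of the block.

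Now mix all block minima and maxima by Lemma B.1. The resulting gain is $\gtrsim\gamma h/m^2\ge\gamma/(2m^2p)$. ∎

**Lemma B.3 (monotone effects).** *There is a seedless pseudo-feature that, whenever $Y\in\mathcal Y_{\rm mon}(\gamma)$ and $\bar t\ge p$, has gain $\gtrsim\gamma/(m\log(1/p))$.*

*Proof.* Let $\psi(u)=\int_{1/2}^u\bar a^{-3/2}\,\mathbb 1\{\bar a\ge p/2\}\,da$ and $Z=\sum_i\psi(X_i)$. The function $\psi$ has mean zero and satisfies $\psi(u)^2\le4/\max(\bar u,p/2)$. With $\sigma^2=8m\ln(e/p)$, this gives

$$
\mathbb EZ^2\le\sigma^2,\qquad \mathbb EZ^4\le3\sigma^4+(8/p)\sigma^2\le4\sigma^4.
$$

By symmetry assume that $t\le1/2$ and that the effect is increasing. Then $-M_j$ is concave and vanishes at 0 and 1. It is therefore nonnegative, and at least $|M_j(t)|/2$ on $[t/2,t]$. By (3),

$$
\operatorname{Cov}(Y,Z)=-\int_0^1\psi'(a)M_j(a)\,da\ge\frac{|M_j(t)|}{4\sqrt t}\ge\sqrt{\gamma/32}.
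$$

Apply Lemma A.1 with $\delta=1/2$. There is no seed, so its conclusion holds surely. ∎

We now assemble the schemes, taking $\delta=1/6$ in Lemmas A.2 and B.1.

*Arbitrary effects.* If $m\le2L^2$, Lemma B.1 gives loss $O(m^2)$, as required.

Otherwise let $p=\max(L^2/m,\gamma/4)$. Use Lemma B.1 to mix the dyadic pseudo-feature of cutoff $p$ with the pseudo-feature of Lemma B.2. There are two cases.

- If $\bar t\ge p$, Lemma A.2 gives loss $O(mL^2\log(1/p))$, and $\log(1/p)=\min\{\log(m/L^2),\,L+1\}$.
- If $\bar t<p$, then (3) forces $p=L^2/m$, and Lemma B.2 gives loss $O(mL^2)$.

In each case the failure probability is at most $1/3$, and the loss is at most of the claimed order.

*Monotone effects.* Let $p=\max(1/m,\gamma/4)$, and mix the pseudo-features of Lemmas B.2 and B.3. The same two cases give losses $O(m\min\{L,\log 2m\})$ and $O(m)$. ∎

## C Proof of Theorem 4.1: Converse

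The features are independent and uniform. Inner products and norms of functions refer to Lebesgue measure on $[0,1]$.

### C.1 Light and Heavy Parts

For an event $E$ of probability $\rho>0$, put

$$
u_{j,E}(x)=\mathbb P(E\mid X_j=x)-\rho,\qquad H_{j,E}=\{x:u_{j,E}(x)>\rho^{1/4}\}.
$$

The *heavy part* of $u_{j,E}$ is $b_{j,E}=u_{j,E}\mathbb 1_{H_{j,E}}$, and the *light part* is $a_{j,E}=u_{j,E}-b_{j,E}$. Note that $0\le b_{j,E}\le1$ and $|a_{j,E}|\le\rho^{1/4}$. The next lemma plays the role that the level-one inequality of Talagrand (1996) plays for binary features.

**Lemma C.1.** *For every such event,*

$$
\sum_j\|a_{j,E}\|_2^2\le2\rho^{9/8},\qquad
\sum_j\|b_{j,E}\|_1\le\sum_j\mathbb P(E,\ X_j\in H_{j,E})\le\tfrac32\rho .
$$

*Proof.* We drop the subscript $E$. The variables $u_j(X_j)$ are projections of $\mathbb 1_E-\rho$ onto orthogonal subspaces, so $\sum_j\|u_j\|_2^2\le\rho$.

Let $N=\sum_j\mathbb 1\{X_j\in H_j\}$. Chebyshev's inequality gives $\mathbb EN\le\rho^{1/2}$. Pointwise, $N\mathbb 1_E\le\mathbb 1_E+N(N-1)/2$. By independence,

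$$
\mathbb E[N\mathbb 1_E]\le\rho+(\mathbb EN)^2/2\le3\rho/2.
$$

This proves the second claim.

For the first, let $\sigma^2=\sum_j\|a_j\|_2^2\le\rho$ and $W=\sum_j\big(a_j(X_j)-\mathbb Ea_j(X_j)\big)$. Since $u_j$ has mean zero, $\mathbb E[W\mathbb 1_E]=\sum_j\langle u_j,a_j\rangle=\sigma^2$. By independence, $\mathbb EW^4\le3\sigma^4+4\rho^{1/2}\sigma^2\le7\rho^{3/2}$. Hölder's inequality gives

$$
\sigma^2\le\rho^{3/4}(7\rho^{3/2})^{1/4}\le2\rho^{9/8}.\qquad∎
$$

### C.2 Chaining over Thresholds

**Lemma C.2.** *Let $f$ be a random bounded function with $\int f=0$. Suppose that, for all bounded $u$ and all $x$,*

$$
\mathbb E\langle f,u\rangle^2\le A^2\|u\|_2^2,\qquad
\mathbb E|\langle f,u\rangle|^{3/2}\le B^{3/2}\|u\|_{3/2}^{3/2},\qquad
\mathbb E|f(x)|\le D .
$$

*Let $J$ be uniform on $[d]$ and independent of $f$. For every scheme and every value of its seed,*

$$
\mathbb E_{J,f}\max_{i\in[T]}\sqrt{\Gamma(Z_i;f(X_J))}\ \lesssim\ \frac A{\sqrt m}+\frac{B\log 2m}{m^{2/3}}+\frac Dm ,
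$$

*where the gain is computed with $J$ and $f$ held fixed.*

*Proof.* Replacing each $Z_i$ by its rank does not decrease its gain, so assume that $Z_i$ is uniform. Add the variables $1-Z_i$ to the list. It then suffices to consider thresholds $\tau\le1/2$.

For $r\ge1$, let $\mathcal E_r$ be the family of events $E=\{Z\in I\}$ indexed as follows: $Z$ is one of the $2T$ variables, $k\ge0$ is an integer, and $I$ is one of the $2^r$ dyadic intervals of length $2^{-k-r}$ in $[0,2^{-k})$. Give this event the weight $\lambda_E=2^{k/2}\ge1$. Summing Lemma C.1 over the family gives

$$
\begin{aligned}
\mathbb E_J\sum_{E\in\mathcal E_r}\lambda_E^2\|a_{J,E}\|_2^2&\lesssim\frac1m\sum_k2^{k+r}\,2^{-9(k+r)/8}\lesssim\frac{2^{-r/8}}m,\\
\mathbb E_J\sum_{E\in\mathcal E_r}\lambda_E^{3/2}\|b_{J,E}\|_1&\lesssim\frac1m\sum_k2^{3k/4}\,2^{-k}\lesssim\frac1m .
\end{aligned}\tag{6}
$$

Let $R=\lceil8\log 2m\rceil$. If $\tau\le 1/2$ and $\tau\in[2^{-k-1},2^{-k})$, then $\tau(1-\tau)\ge2^{-k-2}$. By binary expansion, $[0,\tau)$ is the disjoint union of at most one interval of each depth $r\le R$ and a remainder contained in an interval of depth $R$.

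Since $f$ has mean zero, $\operatorname{Cov}(f(X_J),\mathbb 1_E)=\langle f,u_{J,E}\rangle$. The covariance with any sub-event of $E$ is at most $\langle|f|,\mathbb P(E)+u_{J,E}\rangle$ in absolute value. Hence

$$
\tfrac12\max_i\sqrt{\Gamma(Z_i)}\le\sum_{r=1}^R\sup_{E\in\mathcal E_r}\lambda_E|\langle f,u_{J,E}\rangle|+\sup_{E\in\mathcal E_R}\lambda_E\big\langle|f|,\ \mathbb P(E)+u_{J,E}\big\rangle. \tag{7}
$$

The $r$-th term of the sum is at most

$$
\Big(\sum_{E\in\mathcal E_r}\lambda_E^2\langle f,a_{J,E}\rangle^2\Big)^{1/2}+\Big(\sum_{E\in\mathcal E_r}\lambda_E^{3/2}|\langle f,b_{J,E}\rangle|^{3/2}\Big)^{2/3}.
$$

We have $\|b_{J,E}\|_{3/2}^{3/2}\le\|b_{J,E}\|_1$. By Jensen's inequality, the hypotheses and (6), this term has expectation $\lesssim A2^{-r/16}m^{-1/2}+Bm^{-2/3}$. Summing over $r\le R$ gives the first two terms of the claim.

The last term in (7) is at most

$$
\Big\langle|f|,\ 2^{-R}+\Big(\sum_{E\in\mathcal E_R}\lambda_E^2a_{J,E}^2\Big)^{1/2}+\sum_{E\in\mathcal E_R}\lambda_Eb_{J,E}\Big\rangle .
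$$

By (6), its expectation is $\lesssim D\big(2^{-R}+2^{-R/16}m^{-1/2}+m^{-1}\big)\lesssim D/m$. ∎

We use the lemma as follows. Suppose a random response in the class satisfies $\mathbb E\max_i\sqrt{\Gamma(Z_i)}\le\varepsilon$ for every seed. By Fubini's theorem, some fixed response satisfies the same bound on average over the seed. By Markov's inequality, the scheme then guarantees at most $9\varepsilon^2/4$.

### C.3 Monotone Effects

Let $K$ be the largest integer with $2^K\le\max\{2,\min(\gamma^{-1/2},\sqrt m)\}$, so that $K\asymp\min\{L,\log 2m\}$. Draw $k$ uniformly from $[K]$, put $p=2^{-k}$, and set

$$
f=f_k=\frac{\mathbb 1_{[0,p)}-p}{\sqrt{p(1-p)}},\qquad Y=\sqrt\gamma\,f(X_J).
$$

Then $\Gamma(X_J)=\gamma$ and $Y^2\le\gamma(2^K-1)\le1$, so $Y\in\mathcal Y_{\rm mon}(\gamma)$.

The Gram matrix of the $f_k$ has nonnegative entries of size $\lesssim2^{-|k-k'|/2}$, and therefore has bounded norm. So we may take $A\lesssim K^{-1/2}$. By Hölder's inequality we may take $B=\max_k\|f_k\|_3\le2^{K/6}$, and clearly $D\le2^{K/2}$.

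Since $2^K\le2\sqrt m$, Lemma C.2 gives

$$
\mathbb E\max_i\sqrt{\Gamma(Z_i;Y)}\lesssim\sqrt\gamma\,\Big((mK)^{-1/2}+m^{-7/12}\log 2m+m^{-3/4}\Big)\lesssim\sqrt{\frac{\gamma}{mK}}.
$$

This proves the converse for $g_{\rm mon}$.

### C.4 Arbitrary Effects

If $\gamma$ exceeds a fixed positive constant, the converse follows from $g\le g_{\rm mon}$. We may therefore assume that $\gamma$ is small. Let $q=\lceil\gamma^{-1/4}\rceil$, so that $\log q\asymp L$, and define

$$
F_t(y)=\sum_{\nu=1}^q\sin 2\pi\nu(y-t).
$$

This function has mean zero on $[0,1]$. We need three further properties.

(i) For $r\in\{3/2,2\}$, we have $\int_0^1|\langle F_t,u\rangle|^r\,dt\lesssim\|u\|_r^r$. Indeed, $t\mapsto\langle F_t,u\rangle$ is a constant multiple of the $q$-th partial sum of the conjugate Fourier series of $u$. By M. Riesz's theorem, these operators are bounded on $L_r$ uniformly in $q$, for $1<r<\infty$ (Zygmund, 1959, Chapter VII).

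(ii) For every $y$, we have $\int_0^1|F_t(y)|\,dt\lesssim L$. This follows from $|F_t(y)|\le\min\{q,\,1/|\sin\pi(y-t)|\}$.

(iii) For $t\in[1/4,3/4]$,

$$
\Big|\int_0^tF_t(y)\,dy\Big|=\sum_{\nu=1}^q\frac{\sin^2\pi\nu t}{\pi\nu}\gtrsim L,
$$

because $\sin^2\pi\nu t+\sin^2\pi(\nu+1)t\ge1-|\cos\pi t|\ge1-1/\sqrt2$.

Let $K$ be the largest integer with $2^K\le\max\{2,\min(\gamma^{-1/4},\sqrt m/L)\}$. Then $K\asymp\min\{L,\log(2+m/L^2)\}$. Draw $k$ uniformly from $[K]$ and, independently, $t$ uniformly from $[1/4,3/4]$. With $p=2^{-k}$, set

$$
f(x)=p^{-1/2}\,F_t\Big(\frac{x-p}p\Big)\,\mathbb 1\{p\le x<2p\}.
$$

By (iii), the split at $p(1+t)$ shows that $\Gamma(X_J;f(X_J))\gtrsim L^2$. So for a suitable absolute constant $C_2$, the response $Y=C_2\sqrt\gamma\,f(X_J)/L$ has $\Gamma(X_J)\ge\gamma$. Moreover, $|Y|\lesssim\sqrt\gamma\,2^{K/2}q\lesssim\gamma^{1/8}$. Hence $Y\in\mathcal Y(\gamma)$ for small $\gamma$.

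By (i) and a change of variables,

$$
\mathbb E_t|\langle f,u\rangle|^r\lesssim p^{r/2-1}\int_p^{2p}|u|^r .
$$

The intervals $[p,2p)$ are disjoint as $k$ varies. Averaging over $k$, and using (ii) for $D$, we may take

$$
A\lesssim K^{-1/2},\qquad B\lesssim2^{K/6}K^{-2/3},\qquad D\lesssim2^{K/2}L/K .
$$

Lemma C.2 now gives

$$
\mathbb E\max_i\sqrt{\Gamma(Z_i;Y)}\lesssim\frac{\sqrt\gamma}{L\sqrt{mK}}\left[1+\Big(\frac{2^K}m\Big)^{1/6}\log 2m+L\Big(\frac{2^K}m\Big)^{1/2}\right].
$$

The middle term in the bracket is bounded, because $2^K\le2\sqrt m$. For the last term there are two cases.

- If $m\ge L^2$, then $2^K\le2m/L^2$, so the last term is bounded too. Hence $g\lesssim\gamma/(mL^2K)$.
- If $m<L^2$, then $K=1$ and the bracket is $O(L/\sqrt m)$. Hence $g\lesssim\gamma/m^2$.

These are the claimed bounds. ∎

## D Proof of Theorem 4.2

Copying a uniformly random feature in each row needs no seed. It gives a uniform $Z$ with $\operatorname{Cov}(Y,\mathbb 1\{Z\le t\})=M_j(t)/m$, and so guarantees $\gamma/m^2$.

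For the converse, bounded $m$ is covered by Theorem 4.1, so let $m$ be large. As before, assume that $Z$ is uniform. Let $q=m^{33}$, and cut $[0,1]$ into $q$ equal intervals. Let $h_c$ equal $1$ on the left half of the $c$-th interval, $-1$ on its right half, and $0$ elsewhere. For $\varepsilon\in\mathbb R^q$ put $f_\varepsilon=\sum_c\varepsilon_ch_c$. Splitting at the midpoint of an interval shows that

$$
\Gamma(X_j;f_\varepsilon(X_j))\ge\|\varepsilon\|_\infty^2/q^2.
$$

We will find $j$ and $\varepsilon\ne0$ such that

$$
\big|\mathbb E\,f_\varepsilon(X_j)\mathbb 1\{Z\le\tau\}\big|\lesssim\frac{\|\varepsilon\|_\infty\sqrt{\bar\tau}}{qm}\qquad\text{for all }\tau\in[0,1]. \tag{8}
$$

This suffices. Since $\gamma\le q^{-2}$, the response $Y=q\sqrt\gamma\,f_\varepsilon(X_j)/\|\varepsilon\|_\infty$ lies in $\mathcal Y(\gamma)$, and (8) gives $\Gamma(Z)\lesssim\gamma/m^2$.

*Reduction to a grid.* Round $\tau$ toward the nearer end of $[0,1]$, to a multiple of $(qm)^{-2}=m^{-68}$. This moves it by at most $\min\{\bar\tau,(qm)^{-2}\}\le\sqrt{\bar\tau}/(qm)$. It therefore suffices to prove (8) on this grid. At 0 and 1 the left side vanishes.

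*Choice of $j$.* For $1\le k\le\lceil68\log m\rceil$, cut $[2^{-k-1},2^{-k}]$ and its mirror image into $m^{32}$ equal cells each. Call these the cells of level $k$. The cells cover all interior grid points. Define an atomless measure $\mu_j$ on their union by

$$
\mu_j(I')=2^{k/2}\,\mathbb P\big(Z\in I',\ X_j\in H_{j,\{Z\in I\}}\big),
$$

for subsets $I'$ of a cell $I$ of level $k$. By Lemma C.1, the total masses of $\mu_1,\dots,\mu_m$ sum to at most $\frac32\sum_{k\ge1}2^{-k/2}\le4$. Fix $j$ whose total mass is at most $4/m$.

*Choice of $\varepsilon$.* Choose $\lfloor q/4\rfloor$ points that cut $\mu_j$ into pieces of mass at most $16/(qm)$. Let $\mathcal N$ consist of these points and all cell endpoints. For large $m$ we have $|\mathcal N|\le q/2$.

The vectors $\varepsilon$ for which the left side of (8) vanishes on $\mathcal N$ form a subspace of dimension at least $q/2$. Let $\varepsilon$ be a standard Gaussian vector in this subspace. Some coordinate has variance at least $1/2$, so $\|\varepsilon\|_\infty\ge1/2$ with probability at least $1/3$.

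*Verification.* Let $\tau$ be a grid point in a cell $I$ of level $k$. Let $\tau_-$ be the largest point of $\mathcal N$ not exceeding $\tau$. Put $I'=(\tau_-,\tau]\subset I$, $E=\{Z\in I\}$ and $H=H_{j,E}$. The expectation in (8) equals

$$
\mathbb E\,f_\varepsilon(X_j)\mathbb 1\{Z\in I',\,X_j\in H\}+\langle f_\varepsilon,\varphi\rangle,\qquad
\varphi(x)=\mathbb P(Z\in I'\mid X_j=x)\,\mathbb 1\{x\notin H\}.
$$

By the choice of $\mathcal N$, the first term is at most $16\|\varepsilon\|_\infty2^{-k/2}/(qm)$ in absolute value.

For the second term, $0\le\varphi\le|I|+|a_{j,E}|$. Lemma C.1 therefore gives $\|\varphi\|_2\le3|I|^{9/16}\le3\cdot2^{-k/2}m^{-18}$. The $h_c$ are orthogonal with squared norm $1/q$. So $\langle f_\varepsilon,\varphi\rangle$ is a centered Gaussian with standard deviation at most

$$
\frac{\|\varphi\|_2}{\sqrt q}\le\frac3{\sqrt m}\cdot\frac{2^{-k/2}}{qm}.
$$

It exceeds $2^{-k/2}/(qm)$ in absolute value with probability at most $2e^{-m/18}$.

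There are at most $m^{68}$ interior grid points. For large $m$, some $\varepsilon$ therefore satisfies all these bounds together with $\|\varepsilon\|_\infty\ge1/2$. Since $2^{-k}\le2\bar\tau$, this proves (8). ∎
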